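# Short Proofs of the Approximation Bounds for Rectilinear Dispersion with Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dispersion with boundaries, $k$ points must be placed in a polygon so as to maximize the smallest distance between two points or between a point and the boundary. For rectilinear polygons with holes and $L_\infty$ distances, Baur and Fekete gave a strongly polynomial $\frac23$ approximation algorithm and showed that no factor above $\frac{13}{14}$ can be guaranteed unless P = NP. We give short proofs of both theorems. The factor $\frac23$ follows from rounding to a grid, without an approximation scheme for packing. Hardness follows from a reduction with one nine-point gadget, and extends to every constant factor above $\frac9{10}$.

**Key Words.** Dispersion, Square packing, Grid rounding, Hardness of approximation.

## 1. Introduction: Dispersion and Grids

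Let $P$ be a rectilinear polygon, possibly with holes, with $n$ vertices at rational coordinates. All distances are $L_\infty$ distances. For $d>0$, put
$$P_d=\{p\in P : \operatorname{dist}(p,\partial P)\ge d\}.$$
A *$d$-placement* is a set of $k$ points of $P_d$ with pairwise distances at least $d$. *Dispersion with boundaries* asks for a $d$-placement with the largest possible $d$. This value exists by compactness and is denoted by OPT. Geodesic distances give the same problem, because two points of $P_d$ at distance less than $d$ are joined by a segment inside $P$.

The problem is a relative of square packing, which Fowler et al. [6] proved NP-hard. Baur and Fekete [2] established two principal theorems about it.

Their Theorem 9 gives a $\frac23$ approximation in time $O(n^{40}\log k)$. This is *strongly polynomial* in their sense: polynomial in $n$ and $\log k$, whatever the area of $P$. The proof uses a case analysis to exchange $k$ large squares for $3k/2$ smaller ones. The surplus pays for the points lost by the packing scheme of Hochbaum and Maass [8]. Later work has treated disks [3] and faster packing schemes [12], but we know of no simpler proof of this theorem.

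Our main observation is that no point needs to be lost. *Round the points of a $(3d/2)$-placement to the nearest points of $d\mathbb Z^2$.* Each moves by at most $d/2$, so the rounded points lie in $P_d$ and are still distinct. Distinct grid points are at least $d$ apart, so we have a $d$-placement. Thus an algorithm only has to count the grid points in $P_d$.

Theorem 1 of [2] excludes factors above $\frac{13}{14}$. Its proof builds variable, connector, and clause components, and examines how slightly smaller squares can slide in each. We use one gadget, joined to its copies by paths. The gap comes from the same lemma that supplies the candidate values for the algorithm.

Several ingredients are borrowed. The candidate values, the binary search over them, and the idea of obtaining a gap by bounding rows of touching squares are from [2]. Reducing from independent set through a grid drawing with evenly subdivided edges follows Clark et al. [5]. The correspondence between square packings and independent sets in grids with diagonals is standard; see [1]. Biedl et al. [4] also use a fixed grid of well-separated locations, for the related problem of distant representatives.

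Section 2 proves the hardness bound. Section 3 gives the algorithm, and needs only the self-contained Lemma 4 from Section 2.

## 2. An Upper Bound of 9/10

**THEOREM 1.** *Let $\rho>\frac9{10}$ be a constant. Unless P = NP, no polynomial algorithm finds a $(\rho\cdot\mathrm{OPT})$-placement, in the $L_\infty$ metric, for every rectilinear polygon with holes and every $k$.*

Taking $\rho=\frac{13}{14}$ gives Theorem 1 of [2].

Write $\alpha(G)$ for the independence number of a graph $G$. We use three standard facts.

- Deciding whether $\alpha(G)\ge t$ is NP-complete for planar graphs of maximum degree 3 [7].
- Such a graph can be drawn in polynomial time in a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [10], [11].
- Subdividing an edge twice increases $\alpha$ by exactly one [9].

Given $(G,t)$, take such a drawing and apply the map $(i,j)\mapsto 100(i+j,\,i-j)$. Call the images of its grid points *nodes*, and the images of its unit segments *links*. The links are diagonals of distinct squares in a grid of mesh 100. Each node meets at most three links.

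### 2.1. Node Components

Our gadget is the set
$$T=\{(-2,0),(-1,0),(0,0)\}\ \cup\ \bigl(\{1,2\}\times\{-1,0,1\}\bigr),$$
with *ports* $A=(-2,0)$, $B=(2,1)$, and $C=(2,-1)$.

```
o . . . . . . . . o
. o . . . . . . o .
. . o . . . # B . .
. . . A # # # # . .
. . . . . . # C . .
. . . . . . . . o .
. . . . . . . . . o
```

**Fig. 1.** The gadget (letters and #), with three diagonal rays (o).

Call two lattice points adjacent if their distance is 1. An independent subset of $T$ contains at most two of the three left points, and at most two of the six right points. If it has four points, it contains $A$ and $(0,0)$. This excludes the column $x=1$, so the other two are $B$ and $C$. Hence
$$T^+=\{A,(0,0),B,C\}$$
is the unique maximum independent subset. The independent set
$$T^-=\{(-1,0),(1,1),(1,-1)\}$$
has three points and avoids all ports.

At each node, the left side or the right side has at most one link. Translate $T$ to the node, mirrored if necessary so that $A$ faces such a side. Assign the link on that side, if any, to $A$. On the other side, assign an upward link to $B$ and a downward link to $C$.

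### 2.2. Connecting Paths

Up to translation and reflection, a link runs from $(0,0)$ to $(100,100)$. Its ports are then $(2,i)$ and $(98,100-j)$ with $i,j\in\{0,1\}$, so they differ by $(96,96+e)$ with $2\le e\le4$. Join them by a monotone lattice path, called a *connector*, consisting of either

- 96 diagonal steps and $e$ vertical steps, or
- 95 diagonal steps, one horizontal step, and $e+1$ vertical steps.

Separate the at most six axis-parallel steps from each other, and from both ends, by at least ten diagonal steps.

Let $V$ be the set of all gadget and connector points, and let $\Gamma$ be its adjacency graph. In the above coordinates, a connector stays in its own grid square and satisfies $|x-y|\le3$. So different connectors come close only near a common node, where they are straight. This gives the following local description.

**(L)** In any $5\times5$ block of lattice points, either all points of $V$ belong to one connector, or $V$ agrees with a translated and possibly reflected copy of Figure 1, with some rays possibly omitted.

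The connectors are induced paths, attached to the rest of $\Gamma$ only at their ports. Contracting each gadget to a vertex therefore turns $\Gamma$ into a subdivision $G'$ of $G$. The two kinds of connector differ in length by one, so we can choose them to give every edge of $G$ an even number of subdivision vertices. Let $2s$ be the total number of subdivision vertices, and let $g$ be the number of gadgets.

**LEMMA 2.** $\alpha(\Gamma)=\alpha(G)+s+3g$.

PROOF. We have $\alpha(G')=\alpha(G)+s$. Given an independent set of $G'$, use $T^+$ at the selected nodes and $T^-$ at all other nodes. This gives an independent set of $\Gamma$ with $3g$ more points.

Conversely, given an independent set of $\Gamma$, keep its points outside the gadgets, and select the nodes whose gadgets hold four of its points. All ports of these gadgets are occupied, so the result is independent in $G'$. Its size is smaller by at most $3g$. □

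### 2.3. The Region

**LEMMA 3.** *Every lattice point $q\notin V$ lies in a $3\times3$ block of lattice points disjoint from $V$.*

PROOF. Apply (L) to the $5\times5$ block centered at $q$, which contains every $3\times3$ block through $q$.

In the first case, say that the connector rises to the right. It cannot meet both the closed northwest and the closed southeast quadrant of $q$. Indeed, by monotonicity, two such points would share a row or column, and the connector would pass through $q$ between them. So one of these quadrants contains the desired block.

In the second case, the lattice points outside $T$ and its three rays form an upper, a right, and a lower left wedge. Each row of the upper wedge has at least three consecutive points, and stays in the wedge when shifted up. The same holds for columns of the right wedge shifted right, and rows of the lower left wedge shifted down. Thus each wedge is a union of $3\times3$ blocks. If $q$ lies on an omitted ray, take the block with corner $q$ whose diagonal continues outward along that ray. □

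Take a rectangle with integer corners that surrounds $V$ with a margin of 2. Make a point hole at every interior lattice point at distance at least 2 from $V$, and call the resulting region $P$. The holes count as part of $\partial P$; they will be enlarged to squares at the end. Then $V\subseteq P_2$, and
$$p\in P_d,\quad q\in\mathbb Z^2,\quad \|p-q\|<d-1\quad\Longrightarrow\quad q\in V. \tag{1}$$
Otherwise, the center of the block given by Lemma 3 would be a hole at distance less than $d$ from $p$.

### 2.4. Critical Distances

The next lemma holds for every rectilinear polygon and every $k$. Point holes are allowed, and are treated as edges of length zero.

**LEMMA 4.** *Let $D=\mathrm{OPT}$. After possibly exchanging the axes, there are $x$-coordinates $a<b$ of vertices, an integer $2\le m\le k+1$, and points $p_1,\dots,p_{m-1}\in P_D$ such that*
$$b=a+mD,\qquad x(p_j)=a+jD,$$
*and consecutive points $p_j$ are at distance $D$.*

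PROOF. In a $D$-placement, a *contact* is a pair of points, or a point and an edge, at distance exactly $D$. The distance of such a pair is the larger of its horizontal and vertical gaps. Call the contact *horizontal* if its horizontal gap is $D$. Choose a $D$-placement with the fewest contacts. By optimality it has a contact, which we may assume is horizontal.

Suppose that a point has horizontal contacts on exactly one side. Move it slightly toward the other side. Its horizontal contacts disappear, its other contacts keep their vertical gap $D$, and no new contact appears. This contradicts our choice.

A horizontal contact can therefore be extended, by further horizontal contacts, to the left and to the right until both ends reach edges. The points on this chain have increasing $x$-coordinates, so there are at most $k$ of them. They are the required $p_j$. □

PROOF OF THEOREM 1. Take the region of Section 2.3 and $k=t+s+3g$. If $\alpha(G)\ge t$, then Lemma 2 gives $k$ independent points of $V\subseteq P_2$, so $\mathrm{OPT}\ge2$. Now let $\alpha(G)<t$. We claim that $\mathrm{OPT}\le\frac95$.

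Suppose first that there is a 2-placement, and round all its coordinates down. Coordinate differences of at least 2 remain at least 2, and the rounded points lie in $V$ by (1). Hence $\alpha(\Gamma)\ge k$, contrary to Lemma 2.

Suppose next that $\mathrm{OPT}=2-\eta$ with $0<\eta<\frac15$, and apply Lemma 4. Since $m\eta=2m-(b-a)$ is a positive integer, we have $m\ge6$. For $j=2,3,4$, let $y_j$ be an integer nearest to $y(p_j)$. The numbers $1-j\eta$, $j\eta$, and $\frac12$ are all positive and less than $1-\eta$. By (1), both
$$(a+2j-1,\,y_j)\quad\text{and}\quad(a+2j,\,y_j)$$
belong to $V$. Moreover, $|y_{j+1}-y_j|\le\mathrm{OPT}+1<3$ for $j=2,3$.

We have found three axis-parallel edges of $\Gamma$, each within distance 2 of the next. An axis-parallel step of a connector is farther than 2 from every other such edge, so all three lie in one gadget. But they occupy six columns, and $T$ has only five columns and three rows. This proves the claim.

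Finally, fix a rational $0<\varepsilon<\frac12$ with $\rho(2-\varepsilon)>\frac95$, and enlarge each hole to a concentric square of side $2\varepsilon$. The result is a connected, nondegenerate rectilinear polygon, constructed in polynomial time. Its optimum is at least $2-\varepsilon$ if $\alpha(G)\ge t$, and at most $\frac95$ otherwise. A $\rho$ approximation distinguishes these cases. □

## 3. A 2/3 Approximation by Counting Grid Points

We now turn the rounding argument of the Introduction into an algorithm. To make its running time independent of the coordinates, we restart the grid after every long empty gap.

**DEFINITION 5.** Fix $d>0$.

- Take the numbers $x(v)\pm d$ for all vertices $v$ of $P$. These numbers, and the open intervals between consecutive ones, are the *pieces* of the $x$-axis. Pieces of the $y$-axis are defined in the same way.
- A piece is *long* if its length exceeds $kd$.
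- A *cell* is a product $I\times J$ of pieces of the two axes.

The points at distance less than $d$ from an edge form an open rectangle, which is a union of cells. A cell outside all these rectangles misses $\partial P$, so it lies entirely inside or entirely outside $P$. Hence $P_d$ is a disjoint union of $O(n^2)$ cells.

**ALGORITHM 6.**

**Input:** a rectilinear polygon $P$ and a positive integer $k$.

**Output:** a number $d$ and a $d$-placement.

The subroutine TEST$(d)$ has three steps.

1. List the cells of $P_d$. If one of them has a long side, succeed with $k$ points in a line inside that cell, spaced $d$ apart.
2. Otherwise, discard the long pieces. The remaining pieces of each axis merge into disjoint closed intervals. In each such interval $[u,v]$, mark the numbers $u,u+d,u+2d,\dots$ that do not exceed $v$. Let $X$ and $Y$ be the sets of marks on the two axes.
3. Sum $|X\cap I|\cdot|Y\cap J|$ over the cells $I\times J$ of $P_d$. If the sum is at least $k$, succeed with $k$ points of $(X\times Y)\cap P_d$. Otherwise, fail.

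For every positive difference $L$ between two $x$-coordinates or two $y$-coordinates of vertices, perform the following search. Start with $\ell=1$ and $h=k+2$. While $h-\ell>1$, put $m=\lfloor(\ell+h)/2\rfloor$ and run TEST$(2L/(3m))$; set $h=m$ on success and $\ell=m$ on failure.

Return the largest $d$ for which a test succeeded, together with its placement.

**THEOREM 7.** *For every rectilinear polygon with $n$ vertices, possibly with holes, and every $k\ge1$, Algorithm 6 finds a $d$-placement in the $L_\infty$ metric with*
$$d\ge\tfrac23\,\mathrm{OPT}.$$
*It uses $O(n^5\log 2k)$ arithmetic operations, comparisons, and roundings of numbers of magnitude $O(nk)$. Without a rounding operation, $O(n^5\log^2 2k)$ operations suffice.*

As with any bound polynomial in $\log k$, the output is implicit. Here it consists of the first $k$ points in a list of $O(n^2)$ rectangular arrays. Writing out the points takes $O(k)$ further operations.

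The proof rests on the following lemma.

**LEMMA 8.** *A successful call of* TEST$(d)$ *returns a $d$-placement. The call succeeds whenever $d\le\frac23\mathrm{OPT}$.*

PROOF. Distinct marks on an axis are at least $d$ apart, which gives the first statement.

For the second, assume that Step 1 does not succeed. Take a $(3d/2)$-placement, and center a closed axis-parallel square of side $d$ at each of its points. These $k$ squares are disjoint and lie in $P_d$. No cell of $P_d$ has a long side, so the projections of the squares avoid the long pieces. Each projection is therefore a closed interval of length $d$ inside one of the intervals $[u,v]$, and contains a mark. Thus every square contains a point of $X\times Y$, and Step 3 succeeds. □

PROOF OF THEOREM 7. By Lemma 4, $\mathrm{OPT}=L/m^*$ for one of the differences $L$ and an integer $2\le m^*\le k+1$. In the search for this $L$, every test with $m\ge m^*$ succeeds by Lemma 8. So $\ell<m^*$ holds throughout, whatever the other tests return. At the end, $h=\ell+1\le m^*\le k+1$. Hence $h$ was set by a successful test, whose value was
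$$\frac{2L}{3h}\ \ge\ \frac{2L}{3m^*}\ =\ \tfrac23\,\mathrm{OPT}.$$

There are $O(n^2\log 2k)$ tests. Each finds the cells of $P_d$ in $O(n^3)$ operations, by checking one point per cell against $P$. The marks are never listed. Those in a piece $I\subseteq[u,v]$ form an arithmetic progression, determined by rounding $(\inf I-u)/d$ and $(\sup I-u)/d$. These numbers are $O(nk)$, because $[u,v]$ consists of $O(n)$ pieces of length at most $kd$.

A test thus takes $O(n^3)$ operations, of which $O(n)$ are roundings. Each rounding can be replaced by a binary search with $O(\log nk)$ steps. This gives both time bounds. Every number used is a rational expression of constant size in input coordinates and integers polynomial in $nk$, so bit lengths are polynomial as well. □

Rounding also gives a short proof of the exchange statement used in [2, Lemma 10], although we do not need it. Take a $(3d/2)$-placement and round only the $y$-coordinates to the nearest multiples of $d$. Points that land in the same row differed by at most $d$ vertically, so they differ by at least $3d/2$ horizontally. In each row, replace the first, third, fifth, … point by two points, $d/2$ to its left and right. This yields at least $3k/2$ points of $P_d$ with pairwise distances at least $d$.

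## 4. Conclusions

For dispersion with boundaries in rectilinear polygons with holes under $L_\infty$ distances, a grid achieves the factor $\frac23$, and no constant factor above $\frac9{10}$ is possible unless P = NP. We leave open where the threshold lies between these values.

The rounding argument of the Introduction applies to any region in any dimension; axis-parallel edges were needed only for the candidate values and the counting. The argument does rely on the clearance from the boundary, and we make no claim about the other two variants in [2], pure dispersion and dispersional packing.
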